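# Double Flips in Graph-Level Anomaly Detection: A Characterization and a Simple Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph autoencoders (Graph-AEs) can reconstruct anomalous graphs better than the graphs they were trained on. This *reconstruction flip* makes graph-level anomaly detection (GLAD) worse than random guessing. GLAD benchmarks use each of two classes as the normal class in turn, and a failure in one configuration is typically offset by a success in the other. We ask whether a detector can be worse than random in both, an event we call a *double flip*. For an optimally trained model, expected losses cannot flip both ways. We show that both AUROCs can nevertheless be arbitrarily close to zero, even when the mean error is replaced by richer error summaries. We then determine all detectors that avoid double flips, among those whose scores depend analytically on the training distribution and distinguish at least 26 graphs. They are exactly the *density trees*, which compare the training probabilities of sets of graphs fixed before training. Under a mild richness condition, the only such detector is the likelihood ranking against a fixed reference measure. This gives a capacity bound that forces double flips in Graph-AEs, and a simple way to rule them out.

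## 1 Introduction

Graph autoencoders (Graph-AEs) [2] are trained to reconstruct their input graphs, and their reconstruction errors are widely used for graph-level anomaly detection (GLAD). Kim et al. [1] showed that anomalies may receive smaller errors than normal graphs, which they named *reconstruction flip*. Their method, MuSE, passes several summaries of the errors to a one-class classifier.

Their evaluation treats each of two graph classes as normal in turn and averages the two AUROCs. The per-configuration tables in their appendix show a curious regularity. Of the 180 combinations of a method and a dataset, 38 are below chance in one configuration, and **none is below chance in both**.

There is a tempting explanation. Let $\theta_P$ and $\theta_Q$ minimize the expected losses $L_P$ and $L_Q$ on classes $P$ and $Q$. If each model reconstructed the other class better than its own, we would have

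$$L_Q(\theta_P)<L_P(\theta_P)\le L_P(\theta_Q)<L_Q(\theta_Q)\le L_Q(\theta_P),$$

which is impossible. AUROC, however, depends on ranks, and this argument concerns expectations. So we ask: *can a detector be below chance in both configurations, and which detectors never are?*

First, we show that such *double flips* occur in the linear Graph-AE analyzed in [1], with both AUROCs close to zero. Richer error summaries do not prevent them.

Second, we characterize the detectors that avoid them, with no assumption on the architecture or the loss. Avoiding double flips is equivalent to the apparently stronger demand that the two AUROCs always average at least one half. For analytic detectors, it forces the ranking to come from a tree of three elementary rules.

Third, we draw consequences for GLAD. An analytic detector that can reorder many graphs must either have double flips or have capacity proportional to the number of those graphs.

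Our contributions are the following:

- **Analysis (Section 3):** We construct nearly total double flips (Theorem 1) and characterize the detectors that have none (Theorems 2 and 3).
- **Implications (Section 4.1):** We derive a characterization of likelihood rankings and a sharp capacity bound, and apply the latter to the training rule of [1].
- **Remedy (Section 4.2):** We give a variant of MuSE whose two AUROCs average at least one half on every pair of classes.

## 2 Related Work and Preliminaries

In this section, we review known failures of anomaly detectors and then fix our notation.

### 2.1 Related work

**Flips in anomaly detection.** Zhao and Akoglu [3] observed that exchanging the two classes can turn a good graph outlier detector into one that is worse than random, with the two AUROCs summing to roughly one. Ascarate et al. [4] study related score inversions in class-split benchmarks. Kim et al. [1] analyze reconstruction flip through one gradient step of a linear Graph-AE. Bouman and Heskes [5] and Yamaç et al. [6] explain why autoencoders can reconstruct anomalies accurately. To our knowledge, no earlier work determines which detectors can fail in both configurations.

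**Impossibility results and density rankings.** Zhang et al. [7] prove that no method beats chance against every anomaly distribution. Le Lan and Dinh [8] show that even exact densities give no such guarantee. These results concern one configuration and so exclude all detectors alike. The two-sided requirement is met by some detectors and not by others. It is also classical that density rankings are optimal against a *given* reference measure [9, 10], and likelihood ratios against a background model are used in practice [11]. We assume no reference measure, and its existence is part of our conclusion.

**Related techniques.** The inequality between the two AUROCs resembles weak monotonicity in mechanism design [13], and our classification is in the spirit of Roberts' theorem [12]. We use neither result. Our proof uses the classical integrability obstruction for fields of hyperplanes and the Erdős–Szekeres theorem [16]. Its last step follows the idea of Gallai's modular decomposition [14].

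### 2.2 Preliminary

**Classes and detectors.** Let $\mathbb X$ be a finite set of graphs. A *class* is a probability vector $P$ on $\mathbb X$. A *detector* assigns an anomaly score $s_P:\mathbb X\to\mathbb R$ to each training class $P$. Hyperparameters and random seeds are fixed. We write $x\succ_P y$, and say that $x$ is *ahead of* $y$, if $s_P(x)<s_P(y)$. The ranking is recorded in the skew-symmetric matrix

$$K_P(x,y)=\operatorname{sgn}\big(s_P(y)-s_P(x)\big).$$

**Double flips.** Suppose we train on $R$ and test normal graphs from $P$ against anomalies from $Q$. Counting ties as one half, the AUROC is

$$\mathrm{AUC}_R(P,Q)=\tfrac12+\tfrac12P^{T}K_RQ.$$

The pair $(P,Q)$ is a *double flip* if $\mathrm{AUC}_P(P,Q)<\frac12$ and $\mathrm{AUC}_Q(Q,P)<\frac12$. The average of these two numbers is

$$\overline{\mathrm{AUC}}(P,Q)=\tfrac12+\tfrac14P^{T}(K_P-K_Q)Q.\tag{1}$$

**Regularity.** We extend the detector to the open orthant $\Omega=\mathbb R_{>0}^{\mathbb X}$ by normalizing each vector. Two graphs have the same *type* if their scores agree throughout $\Omega$. For example, isomorphic graphs have the same type under a permutation-invariant detector.

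A detector is *piecewise smooth* if there is a relatively closed cone $Z\subset\Omega$ with two properties:

- Outside $Z$, the ranking is locally constant and ties only graphs of the same type.
- $Z$ is a countable union of smooth submanifolds, each of which has codimension at least two or is a hypersurface relatively open in $Z$.

Points of $\Omega\setminus Z$ are *generic*. Almost every class is generic, and a double flip between generic classes persists under small perturbations of both.

A detector is *analytic* if each $p\mapsto s_p(x)$ is real-analytic on $\Omega$. We then take $Z$ to be the set where two different types tie. This is the zero set of a nonzero analytic function. By Łojasiewicz's stratification theorem (see [15]), it has a locally finite partition into analytic submanifolds in which the frontier of each stratum consists of strata of lower dimension. Hence analytic detectors are piecewise smooth.

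Any pipeline of analytic operations trained by finitely many gradient steps on its expected loss is analytic. This includes Graph-AEs and MuSE when they use activations such as tanh, softplus or GELU, and a positive constant is added under each square root.

## 3 Analysis of Double Flips

In this section, we establish the claims below. All proofs are in Appendix A.

> **Claims**
> - *Double flips **occur** in optimally trained Graph-AEs, and richer error summaries do not prevent them.*
> - *An analytic detector **avoids** double flips exactly when it ranks graphs by a density tree, provided it has at least 26 types.*

### 3.1 Synthetic graphs

**Setting.** As in [1], we take graphs on $n$ nodes with identity features and the linear Graph-AE

$$\hat A=AWW^{T}A,\qquad W\in\mathbb R^{n\times n},\qquad \mathcal L(A,W)=\|A-\hat A\|_F^2.$$

Given a class $P$, choose any global minimizer of the expected loss. Let $\mathrm{err}_P(A)$ be the multiset of the $n^2$ resulting errors $(A_{ij}-\hat A_{ij})^2$, and let $\Lambda_P$ be its law when $A\sim P$. An *error-based detector* has the form

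$$s_P(A)=F\big(\Lambda_P,\mathrm{err}_P(A)\big)$$

for an arbitrary function $F$. The mean error is one example. Another is the scoring rule of MuSE, with any aggregation functions and any one-class classifier fitted to the training errors.

**Theorem 1 (Nearly total double flip).** *Let $m\ge2$ and $n=6m$. There are a law $\Lambda$ and error multisets $\eta_1,\dots,\eta_m$ with distinct means such that the following holds. Let $F$ be arbitrary, and let $k$ be the number of indices $i$ minimizing $F(\Lambda,\eta_i)$. Then there are classes $P,Q$ such that, for every choice of global minimizers, $\Lambda_P=\Lambda_Q=\Lambda$ and*

$$\mathrm{AUC}_P(P,Q)\le\frac{k+2}{m},\qquad \mathrm{AUC}_Q(Q,P)\le\frac{k+2}{m}.$$

For the mean error we have $k=1$, and the same holds for every classifier that does not tie these $m$ inputs. Both AUROCs are then at most $3/m$. Some dependence on ties is unavoidable, because a constant score always has AUROC one half.

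### 3.2 Theoretical analysis

We now turn to general detectors. We first show that three requirements coincide.

**Theorem 2 (Equivalence).** *For a piecewise smooth detector with at least 26 types, the following are equivalent.*

- **(A1)** *No pair of generic classes is a double flip.*
- **(A2)** *$\overline{\mathrm{AUC}}(P,Q)\ge\frac12$ for all generic classes $P,Q$.*
- **(A3)** *Contamination never helps: if $R=(1-t)P+tQ$ with $0<t\le1$, and $P,R$ are generic, then $\mathrm{AUC}_R(P,Q)\le\mathrm{AUC}_P(P,Q)$.*

In words, if the averaged AUROC is below chance on one generic pair, then *both* AUROCs are below chance on some generic pair. The same conclusion follows if mixing anomalies into the training data ever improves detection.

**Density trees.** A *density tree* is a rooted tree of subsets of $\mathbb X$. Its root is $\mathbb X$, its leaves are the types, and the children $B_1,\dots,B_k$ of each internal node partition that node, with $k\ge2$. Each internal node orders its children by one of three rules:

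1. **Fixed.** The order does not depend on $P$.
2. **Density.** The children are sorted by decreasing $P(B_i)/r_i$, for constants $r_i>0$.
3. **Seesaw.** There are three children and a constant $c>0$. The order is $B_1,B_2,B_3$ if $P(B_1\cup B_2)>c\,P(B_2\cup B_3)$, and $B_3,B_2,B_1$ if the inequality is reversed.

Two graphs of different types are compared at the smallest node containing both. The tree and its constants do not depend on $P$.

**Theorem 3 (Classification).** *An analytic detector satisfies (A2) if and only if there is a density tree that gives its ranking at every generic class. Every density tree arises in this way, with scores polynomial in $P$.*

*In particular, an analytic detector with at least 26 types has no generic double flip if and only if it ranks by a density tree.*

Thus a detector without double flips may learn how frequent certain predetermined groups of graphs are. It may not learn which graphs belong together.

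## 4 Implications in Graph-Level Anomaly Detection

In this section, we derive limitations of learned detectors from Theorem 3 and then describe a remedy.

### 4.1 Limitations of learned detectors

**Likelihood is the only fully adaptive choice.** A tree with several levels forbids some rankings of three graphs. Excluding such restrictions leaves one rule.

**Corollary 1.** *Consider an analytic detector with at least 26 types and no generic double flip. Suppose any three graphs of distinct types appear in each of the six orders for some $P\in\Omega$. Then there are constants $r_B>0$ such that every generic $P$ ranks the types $B$ by decreasing $P(B)/r_B$.*

**Models of moderate size must flip both ways.** Call $S\subseteq\mathbb X$ *flexible* if, for all distinct $x,y\in S$, some $P\in\Omega$ has $x\succ_P y$. Let $V$ be the VC dimension of the family of sets $\{(x,y):x\succ_Py\}$, with $P$ generic.

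**Corollary 2.** *An analytic detector with a flexible set of more than $\max(25,\,2V+1)$ graphs has a generic double flip. The bound $2V+1$ cannot be lowered.*

VC dimension is polynomial in model size for standard smooth architectures such as sigmoidal networks [17], whereas the number of graphs grows faster than exponentially in $n$. We make this comparison explicit for the update rule studied in [1].

**Corollary 3.** *Let $n\ge12$ be even, and let $\mathbb X$ be a set of $n$-node graphs containing all perfect matchings. Train the linear Graph-AE from $W=I$ for any fixed number $T\ge1$ of steps*

$$W\leftarrow W-\gamma\,\mathbb E_{A\sim P}\nabla_W\mathcal L(A,W),\qquad 0<\gamma<\tfrac14,$$

*and score graphs by their loss. Then the double flips contain a nonempty open set of pairs of classes.*

### 4.2 A remedy: freezing the error representation

MuSE retrains its reconstruction model on each normal class, so its notion of similar graphs changes with the class. Theorem 3 suggests fixing that notion in advance.

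Train the reconstruction model once, on data that do not depend on which class is declared normal. Divide its error representations into fixed bins $B_1,\dots,B_k$ with weights $r_i>0$. Score each graph in $B_i$ by $-P_i/r_i$, where $P_i=P(B_i)$.

**Proposition 1.** *Let $\sigma_{ij}(P)=\operatorname{sgn}(P_i/r_i-P_j/r_j)$. For this detector and all classes $P,Q$, generic or not,*

$$\overline{\mathrm{AUC}}(P,Q)=\frac12+\frac14\sum_{i<j}\big|\sigma_{ij}(P)-\sigma_{ij}(Q)\big|\,\big|P_iQ_j-P_jQ_i\big|\ \ge\ \frac12 .$$

The two AUROCs sum to exactly one whenever the classes order the bins in the same way. This offers one explanation for the sums close to one reported in [3]. A flip in a single configuration remains possible, consistent with [7].

## 5 Discussions

We asked whether a detector can be worse than random in both configurations of a GLAD benchmark. Graph-AEs can, and among analytic detectors with at least 26 types, only density trees cannot. We close with the limits of these results.

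**Size of the effect.** The classes in Theorem 1 are constructed for the purpose. The double flips given by the corollaries are stable under perturbation, but they may involve nearby classes and AUROCs only slightly below one half. We make no claim about how often double flips arise on natural data, and we have not evaluated the remedy experimentally.

**Nonsmooth and randomized detectors.** Theorem 3 does not cover ReLU networks, including the published implementation of MuSE, or AUROCs averaged over random seeds. Theorem 2 needs only piecewise smoothness. Appendix B shows that Theorem 3 fails in that generality and that Theorem 2 needs some lower bound on the number of types. We have not optimized the constant 26.

## References

[1] S. Kim, S. Y. Lee, F. Bu, S. Kang, K. Kim, J. Yoo, and K. Shin. Rethinking reconstruction-based graph-level anomaly detection: Limitations and a simple remedy. In *NeurIPS*, 2024. arXiv:2410.20366.

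[2] T. N. Kipf and M. Welling. Variational graph auto-encoders. arXiv:1611.07308, 2016.

[3] L. Zhao and L. Akoglu. On using classification datasets to evaluate graph outlier detection: Peculiar observations and new insights. *Big Data*, 2023. arXiv:2012.12931.

[4] A. Ascarate, L. Lebrat, R. Santa Cruz, C. Fookes, and O. Salvado. Testing the test: Score-direction instability in class-split anomaly detection. arXiv:2606.02601, 2026.

[5] R. Bouman and T. Heskes. Autoencoders for anomaly detection are unreliable. arXiv:2501.13864, 2025.

[6] M. Yamaç, Y. Mustu, M. N. Yousaf, L. Xu, and M. van Gerven. When does unsupervised learning succeed or fail? A PoS perspective on reconstruction-based anomaly detection. arXiv:2609.28832, 2026.

[7] L. H. Zhang, M. Goldstein, and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. In *ICML*, 2021.

[8] C. Le Lan and L. Dinh. Perfect density models cannot guarantee anomaly detection. *Entropy*, 2021. arXiv:2012.03808.

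[9] I. Steinwart, D. Hush, and C. Scovel. A classification framework for anomaly detection. *JMLR*, 2005.

[10] S. Clémençon and A. Thomas. Mass volume curves and anomaly ranking. *Electronic Journal of Statistics*, 2018.

[11] J. Ren et al. Likelihood ratios for out-of-distribution detection. In *NeurIPS*, 2019.

[12] K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, 1979.

[13] M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. In *EC*, 2005.

[14] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 1967.

[15] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

[16] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.

[17] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*, 1997.

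[18] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

## A Proof

### A.1 Proof of Theorem 1

**One triple of nodes.** On nodes $\{1,2,3\}$, let $A_e$ be the adjacency matrix of the single edge $12$, and let $A_\triangle$ be that of the triangle. For a $3\times3$ matrix $C\succeq0$ and $0<\rho<1$, put

$$\ell(C)=\|A_e-A_eCA_e\|_F^2,\qquad f_\rho(C)=(1-\rho)\,\ell(C)+\rho\,\|A_\triangle-A_\triangle CA_\triangle\|_F^2 .$$

Since $A_\triangle$ is invertible, $f_\rho$ is strictly convex and coercive. Let $C_\rho$ be its unique minimizer. Using $C_{11}C_{22}\ge C_{12}^2$, we get

$$\ell(C)=C_{11}^2+C_{22}^2+2(1-C_{12})^2\ge2C_{12}^2+2(1-C_{12})^2\ge1,$$

with equality exactly when $C_{11}=C_{22}=C_{12}=\frac12$.

We claim that $\ell(C_\rho)>1$. If $\ell(C)=1$, then $C$ is the Gram matrix of vectors $v,v,v'$ with $\|v\|^2=\frac12$. Hence $\hat A=A_\triangle CA_\triangle$ is the Gram matrix of $v+v',\,v+v',\,2v$. Writing $a=\hat A_{11}$ and $b=\hat A_{13}$,

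$$\|\hat A\|_F^2-\langle A_\triangle,\hat A\rangle=4a^2-2a+4b^2-4b+4>0 .$$

So along the ray $\lambda C$, the triangle loss has positive derivative at $\lambda=1$. The derivative of $\ell$ there is zero. Thus $C$ does not minimize $f_\rho$, which proves the claim.

Comparing $C_\rho$ with a fixed minimizer of $\ell$ gives $(1-\rho)\ell(C_\rho)\le1+O(\rho)$, so $\ell(C_\rho)\to1$ as $\rho\to0$. We can therefore choose $\rho_1,\dots,\rho_m\in(0,\frac1{2m})$ with distinct values $\ell(C_{\rho_i})$.

Let $\eta_i$ and $\eta_i'$ be the error multisets of the edge and the triangle under $C_{\rho_i}$, padded with zeros to $n^2$ entries. The $\eta_i$ have distinct means. Let $\Lambda$ be the law obtained by drawing $i$ uniformly and returning $\eta_i'$ with probability $\rho_i$ and $\eta_i$ otherwise.

**The two classes.** Given $F$, let $i^*$ minimize $F(\Lambda,\eta_i)$. Split the nodes into ordered triples $g_1,\dots,g_m,h_1,\dots,h_m$. Sample from $P$ as follows:

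1. Draw a level $i\in\{1,\dots,m\}$ uniformly.
2. Select $g_i$ if $i\ne i^*$, and a uniformly random $h_j$ if $i=i^*$.
3. On the selected triple, place the triangle with probability $\rho_i$ and the edge otherwise. Leave all other nodes isolated.

Define $Q$ by exchanging the roles of $g$ and $h$.

The errors of such a graph depend only on the diagonal block of $WW^T$ on its triple. Each triple used by $P$ has a single level $i$, so the expected loss is a positive combination of the functions $f_{\rho_i}$ of separate blocks. These blocks can be arbitrary positive semidefinite matrices. Hence every global minimizer has block $C_{\rho_i}$ on each triple of level $i$, and $\Lambda_P=\Lambda$.

Now train on $P$. With probability at least $1-\frac1m-\frac1{2m}$, a graph from $Q$ is an edge on some $h_j$ and receives the score $F(\Lambda,\eta_{i^*})$. With probability at least $1-\frac km-\frac1{2m}$, a graph from $P$ is an edge with a strictly larger score. Therefore $\mathrm{AUC}_P(P,Q)\le(k+2)/m$. The other configuration is symmetric. ∎

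### A.2 Proof of Theorem 2

From here on, a *ranking* is the matrix of a strict order on the types.

**Lemma 1.** *Suppose there are at least two types. Let $K,K'$ be rankings and $w\in\Omega$.*

1. *$Kw\ne0$. If $K'w$ is a positive multiple of $Kw$, then $K'=K$. If it is a negative multiple, then $K'=-K$.*
2. *The principal submatrix of $K$ on an even number of graphs of distinct types is invertible.*

*Proof.* The entry $(Kw)_x$ is the mass behind $x$ minus the mass ahead of $x$. So $x\succ y$ if and only if $(Kw)_x>(Kw)_y$, which gives (1).

For (2), list the graphs in order and let $v$ lie in the kernel. Subtracting consecutive rows gives $v_i+v_{i+1}=0$. The first row then reduces to $v_2=0$, so $v=0$. ∎

A *wall point* is a point of one of the relatively open hypersurfaces of $Z$. Near a wall point, $Z$ has two sides, and the ranking is constant on each. A segment in $\Omega$ is *good* if its endpoints are generic and it meets $Z$ only at wall points, transversally. By compactness, a good segment meets $Z$ finitely often.

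Every segment in $\Omega$ can be made good by an arbitrarily small translation. To see this, apply Sard's theorem to the projection along the segment, restricted to each of the countably many submanifolds of $Z$.

**Lemma 2 (Normal of a wall).** *Assume (A2), or assume (A1) and that there are at least 26 types. Let $w$ be a wall point with rankings $K\ne K'$ on its two sides, and let $\nu$ be the unit normal pointing to the side of $K$. Then $\nu$ is a positive multiple of $(K-K')w$.*

*Proof.* If $h\cdot\nu>0$ and $\varepsilon>0$ is small, then $p=w+\varepsilon h$ and $q=w-\varepsilon h$ are generic, with rankings $K$ and $K'$. By skew-symmetry,

$$p^TKq=2\varepsilon\,h\cdot Kw,\qquad q^TK'p=-2\varepsilon\,h\cdot K'w .$$

Normalizing $p$ and $q$ does not change these signs.

Under (A2), we get $h\cdot(K-K')w\ge0$ whenever $h\cdot\nu>0$. Since $(K-K')w\ne0$ by Lemma 1, the conclusion follows.

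Now assume (A1). No vector $h$ has a positive inner product with all three of $\nu$, $-Kw$ and $K'w$. By separation, the origin lies in their convex hull, so

$$\kappa\nu=\lambda Kw-\mu K'w$$

for some $\kappa,\lambda,\mu\ge0$, not all zero. Lemma 1 excludes $\kappa=0$, so we take $\kappa=1$. If $K'=-K$, we are done.

Otherwise, $Kw$ and $K'w$ are linearly independent. The same reasoning applies at all nearby wall points, so $\lambda$ and $\mu$ are smooth functions on the wall near $w$. Let $L=\{Kw,K'w\}^{\perp}$, which is a subspace of the tangent space at $w$. For $h,h'\in L$, differentiate $\nu=\lambda Kw-\mu K'w$ in direction $h$ and take the inner product with $h'$. The terms containing derivatives of $\lambda$ and $\mu$ vanish, leaving

$$h'\cdot\partial_h\nu=h'^{\,T}(\lambda K-\mu K')h .$$

The left side is, up to sign, the second fundamental form, so it is symmetric in $h,h'$. The right side is skew-symmetric. Hence both vanish. A bilinear form that vanishes on a subspace of codimension $j$ has rank at most $2j$, so

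$$\operatorname{rank}(\lambda K-\mu K')\le4 .$$

By the Erdős–Szekeres theorem [16], every sequence of 26 distinct numbers has a monotone subsequence of length six. Thus there are six graphs of distinct types on which $K'=K$ or $K'=-K$. On them, $\lambda K-\mu K'$ equals $(\lambda-\mu)K$ or $(\lambda+\mu)K$, and $K$ has rank six by Lemma 1. Since $\lambda+\mu>0$, we must have $\lambda=\mu$. ∎

*Proof of Theorem 2.* Clearly (A2) implies (A1). For $R=(1-t)P+tQ$, skew-symmetry gives

$$P^T(K_P-K_R)R=t\,P^T(K_P-K_R)Q=2t\big(\mathrm{AUC}_P(P,Q)-\mathrm{AUC}_R(P,Q)\big).$$

By (1), this shows that (A2) implies (A3). Taking $t=1$ gives the converse.

Finally, assume (A1) and let $P,Q$ be generic. Translate them slightly to points $p,q$ with the same rankings, joined by a good segment. Let $K_0=K_Q,K_1,\dots,K_r=K_P$ be the successive rankings from $q$ to $p$. Let $w_j$ be the point where $K_{j-1}$ changes to $K_j$. Since $w_j$ lies on the segment, skew-symmetry and Lemma 2 give

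$$p^T(K_j-K_{j-1})q=(p-q)\cdot(K_j-K_{j-1})w_j>0 .$$

Summing over $j$ yields $p^T(K_P-K_Q)q\ge0$. Letting the translation tend to zero proves (A2). ∎

### A.3 Proof of Theorem 3 and Proposition 1

**Density trees satisfy (A2).** The ranking of a density tree has the form

$$K_P=K_0+\sum_j\sigma_j(P)\,(u_jv_j^T-v_ju_j^T),\qquad\sigma_j(P)=\operatorname{sgn}(u_j\cdot P-c_j\,v_j\cdot P),$$

with $c_j>0$. The constant matrix $K_0$ comes from the fixed nodes. Each pair of children of a density node contributes one term, with $u_j,v_j$ their indicator vectors. Each seesaw contributes one term, with $u_j=\mathbf 1_{B_1\cup B_2}$ and $v_j=\mathbf 1_{B_2\cup B_3}$. Therefore

$$P^T(K_P-K_Q)Q=\sum_j\big(\sigma_j(P)-\sigma_j(Q)\big)\big[(u_j\cdot P)(v_j\cdot Q)-(v_j\cdot P)(u_j\cdot Q)\big].$$

If $\sigma_j(P)>\sigma_j(Q)$, then $u_j\cdot P\ge c_jv_j\cdot P$ and $u_j\cdot Q\le c_jv_j\cdot Q$, so the bracket is nonnegative. The opposite case is symmetric. Thus every term is nonnegative, which proves (A2). For a single density node, the formula for $K_P$ also holds at ties, which proves Proposition 1.

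**Polynomial scores.** We build scores from the leaves upward, starting with zero on each leaf. Give the children of a node keys $\kappa_i(P)$. Use decreasing constants at a fixed node and $P(B_i)/r_i$ at a density node. At a seesaw, use $(g,0,-g)$ with $g=P(B_1\cup B_2)-cP(B_2\cup B_3)$. If $s^{(i)}$ is the score already built on $B_i$, set

$$s_P(x)=-\kappa_i(P)+\varepsilon\,s_P^{(i)}(x)\prod_{j<l}\big(\kappa_j(P)-\kappa_l(P)\big)^2,\qquad x\in B_i .$$

For small $\varepsilon>0$, the second term is at most a third of the smallest gap between keys in absolute value, uniformly over all classes. If two keys agree, then $P$ is not generic. Otherwise, the score orders the children by their keys and preserves the order inside each child.

**The converse.** Now let an analytic detector satisfy (A2). We construct its tree in five steps.

**Step 1: Each wall is flat and moves two or three blocks.** Take $w,K,K',\nu$ as in Lemma 2 and put $D=K-K'$. Along the wall, $\nu=\lambda Dw$ for a smooth function $\lambda>0$. For tangent vectors $h,h'$, we get $h'\cdot\partial_h\nu=\lambda h'^{\,T}Dh$. This is both symmetric and skew-symmetric, so $D$ vanishes on a hyperplane and has rank two.

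We can therefore write $D(x,y)=\det(\pi_x,\pi_y)$ with $\pi_x\in\mathbb R^2$. Group the graphs with $\pi_x\ne0$ into *blocks* of parallel vectors. Blocks are unions of types. A pair of graphs changes order across the wall exactly when its members lie in two different blocks.

There are at most three blocks. Indeed, on four graphs from four blocks, $D=2K$ would have rank four by Lemma 1. Moreover, blocks do not interleave. If $x\succ y\succ x'$ with $x,x'$ in one block and $y$ in another, then $x$ and $x'$ would also change order.

So $K$ orders the blocks and $K'$ reverses that order. Let $u$ be the indicator of all blocks but the last, and $v$ that of all blocks but the first. Then $D=2(uv^T-vu^T)$. The vector $Dw$ is a positive multiple of the gradient of $(u\cdot p)/(v\cdot p)$ at $w$. Hence this ratio is a constant $c>0$ on the wall near $w$.

The wall is thus locally a hyperplane through the origin, with normal $a=u-cv$ pointing to the side of $K$. The values of $a$ on the successive blocks are $(1,-c)$ or $(1,1-c,-c)$.

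**Step 2: Each wall extends to its whole hyperplane.** Let $\mathcal H$ be the set of hyperplanes found in Step 1. Fix $H\in\mathcal H$ with a normal $a_H$.

For $x,y$ of different types, $f(p)=s_p(y)-s_p(x)$ is a nonzero analytic function. Let $j\ge0$ be the least order for which the $j$-th derivative of $f$ in direction $a_H$ is not identically zero on $H\cap\Omega$. Since $H\cap\Omega$ is connected, that derivative is nonzero on a dense subset of it. At those points, $f$ changes sign across $H$ exactly when $j$ is odd.

Let $E_H$ be the set of pairs for which $j$ is odd. It is nonempty, so $H\cap\Omega\subseteq Z$. Consequently, $Z$ coincides with $H$ near every wall point on $H$, and the pairs that change order there are exactly those of $E_H$.

By Step 1, $E_H$ is a complete multipartite graph on two or three blocks. Write $U_H$ for their union. We record two facts:

- **(F1)** The vector $a_H$ vanishes outside $U_H$, is constant on each block, has different values on different blocks, and takes both signs.
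- **(F2)** Let $xy\in E_H$. For generic $p$ near any wall point on $H$, we have $x\succ_py$ if and only if $\big(a_H(x)-a_H(y)\big)(a_H\cdot p)>0$.

**Step 3: Any two hyperplanes meet in $\Omega$, and the sets $E_H$ are disjoint.** Let $e_x$ denote the coordinate vector of $x$. If $xy\in E_H$, the expression in (F2) strictly increases in direction $e_x-e_y$. So along a good segment in this direction, every change in the order of $x$ and $y$ puts $x$ ahead. There can be at most one such change. Since crossings survive small translations, we obtain:

$(*)$ No segment in $\Omega$ with direction $e_x-e_y$ crosses two distinct hyperplanes $H,H'$ with $xy\in E_H\cap E_{H'}$.

Suppose $H\cap H'$ misses $\Omega$. By separation, its orthogonal complement contains a nonzero nonnegative vector. Both normals take both signs, so after rescaling them we have $a_H+a_{H'}\ge0$.

Choose $x$ with $a_H(x)<0$ and $y$ with $a_{H'}(y)<0$. Then $a_{H'}(x)>0$ and $a_H(y)>0$, so $xy\in E_H\cap E_{H'}$ by (F1). For small $\varepsilon>0$, the segment from $e_y+\varepsilon\mathbf 1$ to $e_x+\varepsilon\mathbf 1$ crosses both hyperplanes. This contradicts $(*)$.

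Hence any two distinct $H,H'\in\mathcal H$ meet in $\Omega$. If they shared a pair $xy\in E_H\cap E_{H'}$, a short segment through a common point would again contradict $(*)$.

From now on, we treat each type as one element. Give the pair $xy$ the *color* $H$ if $xy\in E_H$, and the color *fixed* if there is no such $H$. Along a good segment, a pair changes order exactly when its hyperplane is crossed. Thus a fixed pair has the same order at all generic points. For a pair of color $H$, the rule in (F2) holds at all generic points.

**Step 4: Triples with three colors.** Call a triple *rainbow* if its three pairs have different colors.

**Lemma 3.** *Let $x,y,z$ be rainbow. Then none of its pairs is fixed. There are disjoint sets $B_x\ni x$, $B_y\ni y$, $B_z\ni z$ such that the blocks of the three colors are exactly $\{B_x,B_y\}$, $\{B_y,B_z\}$ and $\{B_z,B_x\}$. These sets are ranked by decreasing $\alpha\,p(B_x)$, $\beta\,p(B_y)$, $\delta\,p(B_z)$, for constants $\alpha,\beta,\delta>0$.*

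*Proof.* Two pairs colored by distinct hyperplanes take all four combinations of orders near a common point of those hyperplanes. If the third pair were fixed, one combination would form a cycle. So the colors of $xy$, $yz$ and $zx$ are hyperplanes $H,H',H''$.

Orient their normals $a,a',a''$ so that $a(x)>a(y)$, $a'(y)>a'(z)$ and $a''(z)>a''(x)$. Rankings have no cycles, so $a\cdot p$, $a'\cdot p$ and $a''\cdot p$ never all have the same sign at a generic $p$.

Near each point of $H\cap H'\cap\Omega$, the first two can both be positive or both be negative, with their ratio arbitrarily close to any given positive number. It follows that $a''$ vanishes on $H\cap H'$ and that $a''=-\lambda a-\lambda'a'$ with $\lambda,\lambda'\ge0$. Neither coefficient is zero, because the hyperplanes are distinct. After positive rescaling,

$$a+a'+a''=0 .$$

Write $U,U',U''$ for the unions of their blocks. If $z\in U$, then $zx$ or $zy$ would have color $H$. So $z\notin U$, and likewise $x\notin U'$ and $y\notin U''$. The values of $(a,a',a'')$ at $x,y,z$ are therefore

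$$(\alpha,0,-\alpha),\qquad(-\beta,\beta,0),\qquad(0,-\delta,\delta),$$

where $\alpha+\beta$, $\beta+\delta$ and $\delta+\alpha$ are positive. In particular, $\alpha+\beta+\delta>0$.

No pair has two colors. Comparing an element $t$ with $x$, $y$ and $z$ in turn, (F1) gives:

- If $t\in U\cap U''$, then $a(t)=\alpha$ or $a''(t)=-\alpha$.
- If $t\in U\cap U'$, then $a(t)=-\beta$ or $a'(t)=\beta$.
- If $t\in U'\cap U''$, then $a'(t)=-\delta$ or $a''(t)=\delta$.

If $t$ lay in all three sets, its values would be $(\alpha,\beta,\delta)$ or $(-\beta,-\delta,-\alpha)$. Neither triple sums to zero. So the sets

$$B_x=U\cap U'',\qquad B_y=U\cap U',\qquad B_z=U'\cap U''$$

are disjoint. On $B_x$ we have $a'=0$ and $a=-a''$, so every element of $B_x$ has the same values as $x$. The same holds for $B_y$ and $B_z$. An element lying in at most one of $U,U',U''$ has two zero values, and hence three.

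Thus $a=\alpha\mathbf 1_{B_x}-\beta\mathbf 1_{B_y}$, and similarly for $a'$ and $a''$. Since $a$ takes both signs and $\alpha+\beta>0$, we get $\alpha,\beta>0$, and likewise $\delta>0$. In particular, *in every rainbow triple, the normal of each color is nonzero at both members of its pair.*

It remains to exclude a third block. Suppose $t\in U\setminus(B_x\cup B_y)$, so that $a(t)=0$ and $t\notin U''$. The pair $xt$ has color $H$, the pair $zx$ has color $H''$, and the pair $tz$ has neither. So $x,t,z$ is rainbow, which forces $a(t)\ne0$. This is a contradiction. The same argument applies to $U'$ and $U''$. ∎

**Step 5: Building the tree.** Call a set $S$ of types *closed* if $U_H\subseteq S$ for every hyperplane $H$ that colors a pair in $S$. The set of all types is closed. By induction, it suffices to split each closed $S$ with $|S|\ge2$ into at least two closed children, ordered by one of the three rules. Consider the graph of non-fixed pairs on $S$.

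*Case 1: the graph is disconnected.* Its components are closed, because each $E_H$ is connected on $U_H$. Let $xy$ be a non-fixed pair and let $z$ lie in another component. Then $z$ cannot be permanently between $x$ and $y$, since that would fix their order. So $z$ compares in the same way with both. Hence the components have a fixed order, and $S$ is a fixed node.

*Case 2: the graph is connected.* Among the hyperplanes coloring pairs in $S$, choose $H$ with $U=U_H$ largest. Let $S_1$ be the set of $z\in S\setminus U$ that form a rainbow triple with some pair of $E_H$. Let $S_0=S\setminus(U\cup S_1)$.

We show that $S_0$ is empty. If $z\in S_0$ and $xy\in E_H$, then $zx$ and $zy$ have the same color. So all pairs from $z$ to $U$ have one color. If it were a hyperplane $H'$, then $U_{H'}\supseteq U\cup\{z\}$, contradicting maximality. Thus these pairs are fixed.

If $S_0$ were nonempty, connectivity would now give a non-fixed pair $z_0z_1$ with $z_0\in S_0$ and $z_1\in S_1$. Choose $xy\in E_H$ with $x,y,z_1$ rainbow. The triple $z_0,z_1,x$ has exactly one fixed pair. By Lemma 3 it is not rainbow, so $z_0z_1$ and $z_1x$ have the same color. The same holds for $z_0z_1$ and $z_1y$. This contradicts the choice of $x,y$. Hence $S=U\cup S_1$.

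If $S_1$ is empty, take the blocks of $H$ as the children. By Step 1 and (F2), $S$ is a density node with two children or a seesaw.

If $S_1$ is nonempty, Lemma 3 shows that $H$ has two blocks $B_1,B_2$. They are compared by $p(B_1)/r_1$ and $p(B_2)/r_2$ for some constants $r_1,r_2>0$. For each $z\in S_1$, the lemma also gives a set $B_z\ni z$ and a constant $r_z>0$ such that $B_1,B_2,B_z$ are ranked by mass divided by their constants. Closedness gives $B_z\subseteq S\setminus U$.

Fix $x\in B_1$. Both $B_z$ and $r_z$ are determined by the color of $xz$, and every member of $B_z$ has this color with $x$. So the distinct sets $B_z$ partition $S_1$. If $B_z\ne B_{z'}$, then $x,z,z'$ is rainbow. By Lemma 3, $B_z$ and $B_{z'}$ are then compared by $p(B_z)/r_z$ and $p(B_{z'})/r_{z'}$. Thus $S$ is a density node whose children are $B_1$, $B_2$ and the sets $B_z$.

Finally, we check that the children in Case 2 are closed. In both subcases, the blocks of any color joining two children are themselves children. Suppose $x,x'$ lie in one child and have color $H'$, while $U_{H'}$ contains an element $z$ of another child. Then $zx$ or $zx'$ has color $H'$, so the blocks of $H'$ are children. This puts $x$ and $x'$ in the same block, a contradiction.

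This completes the classification. The last statement of Theorem 3 follows from Theorem 2. ∎

### A.4 Proofs of Corollaries 1–3

By continuity, strict comparisons that hold at some $P\in\Omega$ also hold at a nearby generic class.

*Proof of Corollary 1.* By Theorem 3, the detector ranks by a density tree. If a child of the root contained two types, no graph from another child could be ranked between them. So every child of the root is a type. The root is not fixed, and it has too many children to be a seesaw. Hence it is a density node. ∎

*Proof of Corollary 2.* Let $S$ be flexible with $|S|\ge26$, and suppose there is no generic double flip. Members of $S$ have distinct types, so the detector ranks by a density tree.

For each internal node $B$ meeting $S$, let $k_B$ be the number of its children that meet $S$. Then $\sum_B(k_B-1)=|S|-1$. By flexibility, no node with $k_B\ge2$ is fixed.

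At each such density node, choose one graph from each of these $k_B$ children, and pair the first with each of the others. At each such seesaw, choose one pair from different children. This gives at least $(|S|-1)/2$ pairs in total.

The order at a node depends only on the conditional probabilities of its children, and these can be chosen independently at different nodes. So every orientation of the chosen pairs occurs on a nonempty open set of classes. Therefore $V\ge(|S|-1)/2$.

For sharpness, take a tree with $d$ internal nodes, all seesaws, and single graphs as leaves. Its $2d+1$ leaves form a flexible set. It has $2^d$ rankings and $V=d$, and by Theorem 3 it has no generic double flip. ∎

*Proof of Corollary 3.* The scores are polynomials in $P$, so the detector is analytic.

We first show that the perfect matchings form a flexible set. A perfect matching satisfies $A^2=I$, so $\mathcal L(A,W)=\|A-WW^T\|_F^2$, with gradient $4(WW^T-A)W$. When training on the single graph $A$, the iterates are

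$$W_t=\tfrac12(I+A)+\tfrac{\omega_t}2(I-A),\qquad\omega_0=1,\qquad\omega_{t+1}=\omega_t\big(1-4\gamma(1+\omega_t^2)\big).$$

Since $0<\gamma<\frac14$, we have $|\omega_T|<1$. For any other perfect matching $A'$,

$$\mathcal L(A',W_T)-\mathcal L(A,W_T)=\tfrac12(1-\omega_T^2)\,\|A-A'\|_F^2>0 .$$

By continuity, $A\succ_PA'$ for positive classes $P$ close to the point mass at $A$. This gives a flexible set of size $(n-1)!!$.

Next, a score difference is a polynomial of degree at most two in the $d=n(n+1)/2$ free entries of $WW^T$. As functions of the pair of graphs, the score differences therefore lie in a vector space of dimension at most $\binom{d+2}2$. The positivity sets of a vector space of functions have VC dimension at most its dimension [18]. Hence $V\le\binom{d+2}2$.

For $n=12$, this gives $2V+1\le6321<10395=11!!$. Increasing $n$ by two multiplies the upper bound by less than two and the number of matchings by at least 13. So Corollary 2 applies for every even $n\ge12$. Generic double flips form an open set, which completes the proof. ∎

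## B Further Analysis and Discussion

### B.1 Theorem 2 needs enough types

On three graphs, let $s_P=(P_3-P_1,\,0,\,2)$. The ranking is $1\succ2\succ3$ if $P_1>P_3$, and $2\succ1\succ3$ if $P_1<P_3$.

Two classes with the same ranking have AUROCs summing to one. If $P_1>P_3$ and $Q_1<Q_3$, then

$$P^TK_PQ=(P_1+P_2)(Q_2+Q_3)-(P_2+P_3)(Q_1+Q_2)>0 .$$

So (A1) holds. However, for $P=(0.2,0.7,0.1)$ and $Q=(0.4,0.1,0.5)$, formula (1) gives $\overline{\mathrm{AUC}}(P,Q)=0.37$. Thus (A2) fails.

### B.2 Theorem 3 does not extend to piecewise smooth detectors

Let $\mathbb X=\{1,\dots,N\}$. Among the $N$ cyclic shifts of $1\succ2\succ\dots\succ N$, let the detector use a ranking $K$ that maximizes $P^TK\mathbf 1$. This detector is piecewise smooth.

If $K_P\ne K_Q$, then $K_P$ puts some set $B$ ahead of its complement, $K_Q$ does the opposite, and all other comparisons agree. Maximality gives $P(B)\ge|B|/N\ge Q(B)$. Hence

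$$P^T(K_P-K_Q)Q=2\big(P(B)-Q(B)\big)\ge0,$$

so (A2) holds.

Each $x$ is ranked first near the point mass at $x$, so all of $\mathbb X$ is flexible. There are only $N$ rankings, so $V\le\log_2N$. For large $N$, this violates the bound $N\le2V+1$ proved for density trees in Appendix A.4. Therefore no density tree describes this detector.
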